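# The Price of Right of Way in Socially Aware Multi-Agent Systems: Sharp Bounds for Continuous Spatiotemporal Tubes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a continuous tube planner can protect egoistic agents from altruistic ones. We consider $n_a$ agents in obstacle-free $\mathbb R^n$, $n\ge2$, whose tubes have a common minimum radius $r$. A planner must depend continuously on the starts, be safe for all separated starts, and follow the solo routes until two of them come within $2R$. For any priority classes, and any limit on how far each class may displace the classes above it, we find the infimum of the feasible ranges $R$. For a strict order with no displacement it is $2^{n_a-2}r$. Now suppose that the displacement may be $K$ times the social interaction function, with social awareness indices in $[s_{\min},s_{\max}]$. If $K\ge r(1+s_{\max}/s_{\min})$, every $R>r$ suffices for every team size. Otherwise the worst-case range is of order $2^{n_a}$. The matching planners are explicit, and those that displace higher classes communicate beyond distance $2R$. For a strict order with increasing prescribed times, a variant reaches the goals from almost every start.

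## 1. Introduction

Robots that share a workspace often differ in urgency. An emergency vehicle should hold its course while delivery robots make way. A collision avoidance scheme for such a team should therefore guarantee safety and also limit how much urgent agents are disturbed.

Prioritized planning does this by treating higher-ranked agents as moving obstacles [2, 3], and priorities have also been built into navigation functions [4]. Softer schemes divide the avoidance effort by social preference, using weighted Voronoi cells [5] or barrier functions [6]. Upadhyay, Das and Jagtap [1] bring social preferences into real-time spatiotemporal tubes (STTs). Their tube centers obey a closed-form law, in which agent $k$ takes the share $s_k/(s_k+s_l)$ of its interaction with agent $l$. A small index $s_k$ is meant to keep a tube nearly undisturbed, but no bound on the disturbance is given.

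The known limits of reactive laws mainly concern arrival, through saddle points [7] and deadlocks [8]. Parametrized topological complexity counts the continuous rules needed to move point robots among obstacles [9]. The work closest to ours is that of Baryshnikov, Bubenik and Kahle [10]. They show that the configuration space of hard spheres in a box first changes its topology when a straight chain of spheres spans the box. Our use of straight chains and contact graphs follows their idea. We show that chains can be forced at every level of a hierarchy, so that their costs multiply, much as gaps are repeatedly halved in list labeling without relabeling. We know of no earlier bound that relates the interaction range to the depth of a hierarchy or to social indices.

For continuous planners with a common minimum tube radius in free space, the contributions are as follows.

- We prove a lower bound on the range for arbitrary priority classes and displacement tolerances (Theorem 3.2). It holds even with memory, communication and unlimited speed.
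- For zero tolerance, we extend the bound to discontinuous feedback whose Filippov solutions are safe. For a strict order, we also treat a choice among finitely many planners (Proposition 3.3).
- We construct a planner for every range above the bound (Theorem 4.3). For a strict order with increasing prescribed times, we prove arrival from almost every start (Theorem 4.4).
- For the social interaction function of [1], we locate the exact transition from constant to exponential range (Theorem 4.5).

## 2. Preliminaries and Problem Formulation

### 2.1 Notation

We write $[a;b]$ for an integer interval, $x_+=\max\{x,0\}$, and $e_1,e_2$ for the first two coordinate vectors. The constants $r,R>0$ play the roles of $\mathbf r_{\min},\mathbf r_{\max}$ in [1]. Throughout, $n\ge2$ and $n_a\ge2$.

### 2.2 System Definition

We study the tube centers. Keeping a plant inside its tube is a separate tracking problem.

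Agent $k$ has a start $x_k$, a goal $\eta_k$, a prescribed time $t_k$ and a gain $h_k>1/t_k$. The numbers $t_k,h_k$ are fixed. As in [1], a center that is alone obeys $\dot c_k=a_k(t)(\eta_k-c_k)$ for $t<t_k$, where $a_k(t)=h_kt_k/(t_k-t)$. It thus follows the *route*

$$p_k(t)=\eta_k+\lambda_k(t)(x_k-\eta_k),\qquad \lambda_k(t)=(1-t/t_k)_+^{h_kt_k}.$$

A *task* consists of a team $A\subseteq[1;n_a]$ with its starts and goals. It is *admissible* if the starts are pairwise more than $2R$ apart, and so are the goals.

**Definition 2.1 (Planner).** Fix a horizon $T>0$. A *planner with range $R$* assigns to each admissible task curves $c_k^A:[0,T]\to\mathbb R^n$, $k\in A$, with $c_k^A(0)=x_k$ and the following properties.

- **(P1) Continuity.** For fixed goals, $c_k^A(t)$ is jointly continuous in $t$ and the starts.
- **(P2) Safety.** $\|c_k^A(t)-c_l^A(t)\|\ge2r$ for all $t$ and all $k\ne l$.
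- **(P3) No avoidance without an encounter.** If the routes of $A$ are pairwise more than $2R$ apart on $[0,t]$, then $c_k^A=p_k$ on $[0,t]$ for all $k\in A$.

Any law that reacts only to agents within distance $2R$ satisfies (P3). In particular, take the center dynamics of [1] with no obstacles, with $T<\min_kt_k$, and with tangential vectors that are locally Lipschitz in the centers. If these dynamics keep the centers more than $2r$ apart on all admissible tasks, they define a planner.

### 2.3 Social Awareness

Label the agents so that $0<s_1\le\dots\le s_{n_a}<1$, and call $k$ *senior* to $l$ if $k<l$. Before the prescribed times, the social interaction function of [1] is

$$\phi_{kl}=\frac{s_k}{s_k+s_l}.$$

Consider two agents under the law of [1], with equal gains, equal prescribed times and opposite interaction vectors. Their deviations from their routes are $\phi_{12}\Delta(t)$ and $-\phi_{21}\Delta(t)$ for a common vector $\Delta(t)$. This suggests the following specification.

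**Definition 2.2.** Let $K>0$ be a length. A planner is *$K$-proportional* if

$$\|c_k^{A\cup\{l\}}(t)-c_k^A(t)\|\le K\phi_{kl}$$

for all $k\in A$, all $l>\max A$, all $t$, and every admissible task of $A\cup\{l\}$. Here $A$ has the same starts and goals in both tasks.

We also use a more flexible specification. Split $[1;n_a]$ into consecutive nonempty *classes* $C_1,\dots,C_H$ of sizes $m_1,\dots,m_H$, and fix *tolerances* $\varepsilon_2,\dots,\varepsilon_H\ge0$.

- **(P4) Right of way.** If $A\subseteq C_1\cup\dots\cup C_{i-1}$ and $B\subseteq C_i$, then $\|c_k^{A\cup B}(t)-c_k^A(t)\|\le\varepsilon_i$ for all $k\in A$, all $t$, and every admissible task of $A\cup B$.

A *strict order* is the case in which every class is a singleton.

### 2.4 Problem Formulation

**Problem 2.3.** Find the infimum of the ranges of planners that satisfy (P4).

Let $i_0$ be the index of the class that contains agent 2, so $i_0\in\{1,2\}$. We show that the answer is $R^*=\rho_{i_0}$, where

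$$\rho_H=r,\qquad \rho_{i-1}=\rho_i+(m_i\rho_i-\varepsilon_i)_+\quad(i>i_0). \tag{1}$$

Put $P=\prod_{i>i_0}(m_i+1)$. If $\varepsilon_i=m_i\varepsilon$ with $0\le\varepsilon\le r$, then $\rho_{i-1}-\varepsilon=(m_i+1)(\rho_i-\varepsilon)$, and hence

$$R^*=\varepsilon+(r-\varepsilon)P. \tag{2}$$

## 3. Lower Bounds on the Range

In this section, we first show that added agents can always be started so that they line up between two given agents. We then apply this fact to one class at a time. Finally, we examine how far continuity can be relaxed.

### 3.1 Lining Up a Class

The intuition is simplest in the plane. A circle of starts that separates two agents continues to separate them under a continuous collision-free motion, so it always meets the segment between them.

For several agents we use the homotopy invariance of mod 2 intersection numbers [11, Ch. 2], in the following form. *If $M$ is a compact smooth manifold without boundary, and $U,V:M\to M$ are continuous maps homotopic to the identity and to a constant respectively, then $U(\omega)=V(\omega)$ for some $\omega$.* Indeed, $(U,V)$ is homotopic to a map that meets the diagonal of $M\times M$ exactly once, transversally.

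**Lemma 3.1.** Fix a task of $A$, two agents $k,l\in A$, and $m$ further agents $B$ with fixed goals. Start each $j\in B$ at $\varrho_j\omega_j$, where $\omega_j$ is a unit vector and $\|x_k\|<\varrho_j<\|x_l\|$. Suppose that all these tasks are admissible, that (P1) holds, and that the centers remain distinct. Then for each $t$ there is a choice of $(\omega_j)$ for which every $c_j^{A\cup B}(t)$, $j\in B$, lies on the segment from $c_k^{A\cup B}(t)$ to $c_l^{A\cup B}(t)$.

*Proof.* Let $M=(S^{n-1})^m$, and omit the superscript $A\cup B$. Define $U_t,V_t:M\to M$ by

$$U_t=\left(\frac{c_j(t)-c_k(t)}{\|c_j(t)-c_k(t)\|}\right)_{j\in B},\qquad V_t=\left(\frac{c_l(t)-c_j(t)}{\|c_l(t)-c_j(t)\|}\right)_{j\in B}.$$

These maps are homotopic to $U_0$ and $V_0$. Since $\|x_k\|<\varrho_j$, shrinking $x_k$ to $0$ in the formula for $U_0$ deforms it to the identity. Since $\varrho_j<\|x_l\|$, shrinking all $\varrho_j$ to $0$ deforms $V_0$ to a constant. Hence $U_t=V_t$ at some point of $M$, which is the claim. ∎

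### 3.2 Theoretical Limit on Right of Way

**Theorem 3.2.** For every $T>0$, every planner that satisfies (P4) has range $R\ge R^*$.

*Proof.* *Step (i): two agents that pass without an encounter.* Put $\ell_H=3R$ and $\ell_{i-1}=(m_i+1)\ell_i$. Fix $\delta>0$, and let $W=2R+\delta+\ell_{i_0}$. Choose

$$x_1=We_1,\qquad \eta_1=-\frac{W\lambda_1(T)}{1-\lambda_1(T)}e_1,\qquad x_2=\eta_2=(2R+\delta)e_2.$$

The route $p_1$ stays on the first axis, and $p_1(T)=0$. By (P3), the team $\{1,2\}$ follows its routes, so its centers are $2R+\delta$ apart at time $T$.

Fix admissible goals for all other agents. Call a task with these goals *$i$-spread* if its team lies in $C_1\cup\dots\cup C_i$, and the norms of its starts are at most $W$ and differ pairwise by at least $\ell_i$. Such tasks are admissible. The task of $\{1,2\}$ above is $i_0$-spread.

*Step (ii): for $i\ge i_0$, the centers of an $i$-spread task are always at least $2\rho_i$ apart.* For $i=H$ this is (P2). Assume it for some $i>i_0$. Take an $(i-1)$-spread task of $A$, a time $t$, and agents $k,l\in A$ with $\|x_k\|<\|x_l\|$. Write $d=\|c_k^A(t)-c_l^A(t)\|$. The task is also $i$-spread, so $d\ge2\rho_i$.

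Now add all of $C_i$, on the spheres about the origin with radii

$$\|x_k\|+\ell_i,\quad \|x_k\|+2\ell_i,\quad\dots,\quad\|x_k\|+m_i\ell_i.$$

No start of $A$ has norm strictly between $\|x_k\|$ and $\|x_k\|+\ell_{i-1}$. Thus all these radii are below $\|x_l\|$, and every enlarged task is $i$-spread. By hypothesis its centers stay at least $2\rho_i$ apart.

By Lemma 3.1, in one enlarged task all $m_i$ new centers lie between those of $k$ and $l$ at time $t$. In that task, $k$ and $l$ are at least $2(m_i+1)\rho_i$ apart. By (P4), removing $C_i$ moves each of them by at most $\varepsilon_i$. Therefore

$$d\ge\max\{2\rho_i,\ 2(m_i+1)\rho_i-2\varepsilon_i\}=2\rho_{i-1}.$$

*Step (iii).* Applying Step (ii) to the team $\{1,2\}$ gives $2R+\delta\ge2\rho_{i_0}$. Let $\delta\to0$. ∎

The obstruction already appears in small teams. For a strict order with zero tolerances and $R\ge r$, the proof gives a contradiction with $\lfloor\log_2(R/r)\rfloor+3$ agents, all starting within $O(R^2/r)$ of the origin.

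### 3.3 Discontinuous Laws

**Proposition 3.3.** Let all tolerances be zero.

(i) Let $T<\min_kt_k$ and $\dot c_k=a_k(t)(\eta_k-c_k)+g_k$. For $k\in C_i$, suppose that $g_k$ is determined by the team members in $C_1\cup\dots\cup C_i$ and their goals. Suppose that it is a bounded Borel function of $t$ and their centers, and vanishes when these centers are pairwise more than $2R$ apart. If all Filippov solutions [12] of all admissible tasks satisfy (P2), then $R\ge rP$.

(ii) Consider a strict order and $q$ rules that each satisfy (P1), (P3) and (P4). If on every admissible task of the full team at least one rule satisfies (P2), then $R\ge r\,2^{\lfloor(n_a-2)/q\rfloor}$.

*Proof.* (i) Suppose that $R<rP$. Choose $R'>R$, $r'<r$ and $\delta>0$ with $2R'+\delta<2r'P$. Convolve $g$ in each center with a smooth probability density supported in the ball of radius $\mu<R'-R$. The result $g^\mu$ has the same bound and dependence structure as $g$, and is Lipschitz in the centers. Its solutions satisfy (P1), (P4), and (P3) with range $R'$.

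The proof of Theorem 3.2, applied to $r',R',\delta$, uses safety only on $H$-spread tasks. So on one such task, two centers come closer than $2r'$. These tasks form a compact set that does not depend on $\mu$. Along a sequence $\mu\to0$, we may therefore assume that the team is fixed, the solutions converge uniformly to a curve $c$, and their derivatives converge weakly in $L^2$.

Fix $\zeta>0$. For small $\mu$, the value of $g^\mu$ along its solution at time $t$ lies in the closed convex hull of the essential values of $g(t,\cdot)$ on the $\zeta$-ball about $c(t)$. By Mazur's lemma, so does the weak limit, for almost every $t$. Letting $\zeta\to0$ along a sequence shows that $c$ is a Filippov solution. Its task is admissible, and two of its centers come within $2r'<2r$. This is a contradiction.

(ii) Put $m=\lfloor(n_a-2)/q\rfloor$, and suppose that $2R+\delta<2^{m+1}r$ for some $\delta>0$. Take an $i$-spread task of $[1;i]$ that extends the task of Step (i), with $i+m\le n_a$. Under every rule, agents 1 and 2 follow their routes.

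If a rule were safe on all $(i+m)$-spread extensions to $[1;i+m]$, then $m$ applications of Lemma 3.1, as in Step (ii), would keep agents 1 and 2 at least $2^{m+1}r$ apart. So the rule is unsafe on some extension. By (P4), it remains unsafe when further agents are added. Starting from $i=2$ and treating the rules in turn, we obtain a task on which all $q$ rules fail. ∎

**Remark 3.4.** Some regularity assumption is necessary. Take a strict order, zero tolerances, $t_1<\dots<t_{n_a}$ and $R>2r$, and drop (P1). Plan in order of seniority, as in [2, 3].

Agent $k$ follows its route until two of the routes of $k$ and its seniors first come within $2R$. This happens before $t_k$ or never. At that moment, closed balls of radius $2r+\delta<R$ about the seniors are disjoint, so their complement is path connected. Before any senior has moved by $\delta$, agent $k$ runs through this complement to a point far from all senior curves. Once the seniors have arrived, it travels around them and reaches its goal by $t_k$.

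This rule satisfies (P2)–(P4) with constant range, though with no uniform speed bound.

## 4. Planner Synthesis

We now attain the bound by inserting one class at a time. The new agents move under a repulsive barrier of the usual potential-field type, but pretend to be smaller than they are. An explicit expansion then makes up the missing clearance.

### 4.1 Tube Center Design

Let $R>R^*$ and $\sigma\in(0,r)$. Set $\tilde\rho_H=r$, and for $i>i_0$ define

$$b_i=\min\Big\{\tilde\rho_i-\sigma,\frac{\varepsilon_i}{m_i}\Big\},\qquad \tilde\rho_{i-1}=\tilde\rho_i+m_i(\tilde\rho_i-b_i)+\frac{(m_i+1)\sigma}{2}. \tag{3}$$

For $i\le i_0$, set $b_i=0$ and $\tilde\rho_i=\tilde\rho_{i_0}$. As $\sigma\to0$, recursion (3) tends to (1). We may thus fix $\sigma$ with $2\tilde\rho_{i_0}+\sigma\le2R$. For $u>0$, put

$$f(u)=(\sigma/u-1)_+,\qquad \psi(u)=\int_u^\infty f(v)\,dv.$$

Then $\psi\ge0$, and $\psi(u)\to\infty$ as $u\to0$.

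**Stage $i$** ($i\in[1;H]$). Let $A^-=A\cap(C_1\cup\dots\cup C_{i-1})$ and $B=A\cap C_i$. For $k\in A^-$, let $y_k$ be the output of the previous stage. For a pair with at least one member in $B$, set

$$D_{kl}=2\tilde\rho_i-b_i\,|\{k,l\}\cap B|\ \ge2\sigma,\qquad \nu_{kl}=\frac{y_k-y_l}{\|y_k-y_l\|},\qquad f_{kl}=f(\|y_k-y_l\|-D_{kl}).$$

Each $k\in B$ starts at $y_k(0)=x_k$ and obeys

$$\dot y_k=\dot p_k+\alpha_i(t)(p_k-y_k+F_k),\qquad F_k=\sum_{l\in(A^-\cup B)\setminus\{k\}}f_{kl}\,\nu_{kl}. \tag{4}$$

Here $\alpha_i$ is any positive continuous function on $[0,T]$. The output of the stage is

$$z_k=y_k+b_i\sum_{j\in B\setminus\{k\}}\theta_j\,\nu_{kj},\qquad k\in A^-\cup B, \tag{5}$$

where

$$\theta_j=\min\Big\{1,\ \sigma^{-1}\big(2\tilde\rho_i+\sigma-\min_{l\ne j}\|y_j-y_l\|\big)_+\Big\}$$

and an empty minimum is $+\infty$. The tube centers are the outputs of Stage $H$.

### 4.2 Guarantee of Safety and Right of Way

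In the next two lemmas, we assume that the input curves are Lipschitz, begin at their starts, and stay more than $2\tilde\rho_{i-1}$ apart. For $i\le i_0$ there is at most one input curve, and the last condition is empty.

**Lemma 4.1.** The solution of (4) exists on $[0,T]$, is Lipschitz, and satisfies $\|y_k-y_l\|>D_{kl}$ for every pair that meets $B$.

*Proof.* Work on the maximal interval on which the solution exists and these inequalities hold. All sums over pairs run over pairs that meet $B$. Join $k$ and $l$ by an edge if $f_{kl}>0$, that is, if $\|y_k-y_l\|<D_{kl}+\sigma$.

No component of this graph contains two agents of $A^-$. Otherwise two such agents would be joined by a path whose $m\in[1;m_i]$ interior vertices all lie in $B$. Their distance would then be less than

$$2\tilde\rho_i+2m(\tilde\rho_i-b_i)+(m+1)\sigma\le2\tilde\rho_{i-1}.$$

Choose a root in each component, taking its member of $A^-$ if it has one. Let $\xi_k$ be $y_k$ minus the position of its root. Then $\xi_k=0$ on $A^-$, and $\|\xi_k\|\le2Rm_i$. With $S=\sum_{\{k,l\}}f_{kl}$,

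$$\sum_{k\in B}\langle F_k,\xi_k\rangle=\sum_{\{k,l\}}f_{kl}\|y_k-y_l\|\ge2\sigma S.$$

Hence $S\le C\|F\|$, where $F=(F_k)_{k\in B}$ and $C=Rm_i^{3/2}/\sigma$.

Let $G=(p_k-y_k+F_k)_{k\in B}$, and consider

$$E=\frac12\sum_{k\in B}\|y_k-p_k\|^2+\sum_{\{k,l\}}\psi(\|y_k-y_l\|-D_{kl}).$$

Let $\bar v$ bound the speeds of the routes and the input curves. For almost every $t$,

$$\dot E\le-\alpha_i\|G\|^2+2\bar vS\le-\alpha_i\|G\|^2+2\bar vC\big(\|G\|+\sqrt{2E}\big)\le C'\big(1+\sqrt E\big).$$

The last step uses $\min_{[0,T]}\alpha_i>0$. So $E$ is bounded. The positions are therefore bounded, and the gaps $\|y_k-y_l\|-D_{kl}$ are bounded away from zero. The solution extends to $[0,T]$ with bounded velocity. ∎

**Lemma 4.2.** The outputs (5) are pairwise more than $2\tilde\rho_i$ apart, and $\|z_k-y_k\|\le\varepsilon_i$ for $k\in A^-$.

*Proof.* Set $\nu_{jj}=0$. Then $\nu_{kj}$ is a subgradient at $y_k$ of the convex function $x\mapsto\|x-y_j\|$. Hence $\langle\nu_{kj}-\nu_{lj},y_k-y_l\rangle\ge0$, and this product equals $\|y_k-y_l\|$ when $j\in\{k,l\}$. Put $\theta_k=0$ on $A^-$. Projecting $z_k-z_l$ onto the direction of $y_k-y_l$ gives

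$$\|z_k-z_l\|\ge\|y_k-y_l\|+b_i(\theta_k+\theta_l).$$

This settles every pair with $\|y_k-y_l\|>2\tilde\rho_i$, including all pairs within $A^-$. In any other pair, each member that belongs to $B$ has $\theta=1$. By Lemma 4.1, the right side then exceeds $D_{kl}+b_i|\{k,l\}\cap B|=2\tilde\rho_i$. Finally, $\|z_k-y_k\|\le m_ib_i\le\varepsilon_i$. ∎

**Theorem 4.3.** For every $T>0$ and $R>R^*$, equations (4) and (5) define a planner with range $R$ that satisfies (P4). Its centers are Lipschitz in time, and the closed balls of radius $r$ about them are disjoint. Consequently, the answer to Problem 2.3 is $R^*$.

*Proof.* All $f_{kl}$ and $\theta_j$ vanish when the pairwise distances exceed $2R$. Thus each stage preserves the starts, and (P3) follows from uniqueness of solutions of (4).

The distances in the denominators of (5) exceed $2\sigma$, so the outputs are Lipschitz. Lemmas 4.1 and 4.2 therefore apply at every stage. At Stage $H$ they give distances greater than $2r$.

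Property (P1) follows, stage by stage, from continuous dependence of solutions on initial values and parameters. A stage with $B=\emptyset$ changes nothing, so (P4) is the second claim of Lemma 4.2. The last assertion follows from Theorem 3.2. ∎

### 4.3 Prescribed-Time Arrival

For a strict order, take $\alpha_k=a_k$ on $[0,t_k)$ and set $y_k=\eta_k$ afterwards. Equation (4) becomes

$$\dot y_k=a_k(t)(\eta_k-y_k+F_k). \tag{6}$$

For $T<\min_kt_k$, this is a planner covered by Theorem 4.3.

**Theorem 4.4.** Consider a strict order with $t_1<\dots<t_{n_a}$ and $R>R^*$, and fix admissible goals. For almost all admissible starts, the centers given by (5) and (6) are Lipschitz on $[0,\infty)$, stay more than $2r$ apart, and satisfy

$$\|c_k(t)-\eta_k\|\le\sum_{l>k}\varepsilon_l\quad(t\ge t_k),\qquad c_k(t)=\eta_k\quad(t\ge t_{n_a}).$$

*Proof.* We show by induction that, for almost all starts, the outputs of Stage $k$ are Lipschitz, stay more than $2\tilde\rho_k$ apart, and equal the goals from $t_k$ on. Lemma 4.2 then gives the first bound. Stage 1 outputs $p_1$.

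*Step (i): convergence.* Let $k\ge2$, and fix senior starts for which the claim holds. Lemma 4.1 applies on $[0,t_{k-1}]$. After that time, the input curves rest at their goals. In the time variable $\tau=\int_{t_{k-1}}^ta_k$, which tends to infinity as $t\to t_k$, equation (6) is the gradient flow of

$$\tfrac12\|y-\eta_k\|^2+\sum_{l<k}\psi(\|y-\eta_l\|-D),\qquad D=2\tilde\rho_k-b_k.$$

The closed balls of radius $D+\sigma$ about the senior goals exclude $\eta_k$. They are disjoint, because $D+\sigma=\tilde\rho_{k-1}\le R$ when $k\ge3$. Outside them, the only critical point is $\eta_k$.

Inside the ball about $\eta_l$, write $y=\eta_l+u\nu$ with $\|\nu\|=1$, and let $w=\eta_k-\eta_l$. A critical point satisfies $w=(u-f(u-D))\nu$. Since $u<\|w\|$, this forces $\nu=-w/\|w\|$ and $f(u-D)=u+\|w\|$, which has exactly one solution. Thus there are finitely many critical points. The sublevel sets are compact, so each trajectory converges to one of them.

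*Step (ii): the exceptional starts.* Inside the ball about $\eta_l$,

$$\frac{d}{d\tau}\langle\nu,w\rangle=\frac{\|w\|^2-\langle\nu,w\rangle^2}{u}\ge0.$$

At the critical point in this ball, $\langle\nu,w\rangle$ takes its minimum value. A trajectory that converges there must therefore lie on the ray $\nu=-w/\|w\|$ at all large integer values of $\tau$.

The flow maps of (6) are locally bi-Lipschitz, and a ray has measure zero because $n\ge2$. So the corresponding starts $x_k$ form a null set.

*Step (iii): arrival.* For every other start, $y_k\to\eta_k$. Then $F_k$ eventually vanishes, and $y_k-\eta_k$ is a fixed vector times $\lambda_k(t)$. This is Lipschitz since $h_kt_k>1$. Also, $\theta_k=0$ from some time before $t_k$ onward. Lemma 4.2 and Fubini's theorem complete the induction. ∎

### 4.4 A Sharp Threshold for Social Awareness

**Theorem 4.5.** Fix $K>0$ and $0<s_{\min}\le s_{\max}<1$, and put $\phi_*=s_{\min}/(s_{\min}+s_{\max})$. Let all indices lie in $[s_{\min},s_{\max}]$.

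(i) If $K\phi_*\ge r$, then a $K$-proportional planner exists for every $R>r$, every $n_a$, and every choice of indices.

(ii) If $K\phi_*<r$, put $m=\lceil K/(2r-2K\phi_*)\rceil$ and let $n_a\ge m+2$. When $m$ agents have index $s_{\max}$ and the others have index $s_{\min}$, every $K$-proportional planner has

$$R\ge2^{\,n_a-m-2}\,r.$$

Conversely, every $R>2^{n_a-2}r$ suffices for every choice of indices.

*Proof.* (i) Use the strict order with all tolerances equal to $r$. By (2), $R^*=r$. The planner of Theorem 4.3 is $K$-proportional, since $r\le K\phi_*\le K\phi_{kl}$.

(ii) Make each of the first $n_a-m$ agents its own class, and let the last $m$ agents form $C_H$. A $K$-proportional planner satisfies (P4) with $\varepsilon_i=K/2$ for $i<H$. Adding the members of $C_H$ one at a time gives $\varepsilon_H=mK\phi_*$. By (1),

$$\rho_{H-1}=r+m(r-K\phi_*)\ge r+K/2.$$

Each of the remaining $n_a-m-2$ steps of (1) doubles $\rho_i-K/2$. Theorem 3.2 gives the lower bound. For the converse, apply Theorem 4.3 to the strict order with zero tolerances. ∎

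The number $m$ does not depend on $n_a$. Thus, below the threshold, a fixed number of altruists makes every additional egoist double the lower bound.

**Remark 4.6 (Information required).** With zero tolerances, $b_i=0$, and each agent needs only the centers and classes of the agents within distance $2R$. With positive tolerances, the expansion (5) reaches every senior. In that case $2R$ is the distance that triggers avoidance, and communication extends farther.

If $K\phi_*>r$, a communication radius of order $n_a$ is enough. Use the strict order with tolerances $K\phi_*$. Take $r<R\le K\phi_*$ and $\sigma=\min\{r,R-r\}/(2n_a)$, so that $\tilde\rho_{i-1}=\tilde\rho_i+2\sigma$ for $i>2$. In (5), multiply $\nu_{kj}$ by $\chi(\|y_k-y_j\|)$, where $\chi=1$ on $[0,2R]$ and $\chi$ then falls linearly to zero over the length $\Lambda=R^2/\sigma$.

Since $\chi(u)+u/\Lambda$ is nonnegative and nondecreasing, the field $\chi(\|x\|)x/\|x\|+x/\Lambda$ is monotone. Each distance between seniors therefore keeps at least the fraction $1-b_i/\Lambda\ge1-\sigma/R$ of its value, and Lemma 4.2 still holds. Intermediate positions lie within $n_aR$ of the final centers. So data pass directly only between agents within $2R+\Lambda+2n_aR=O(n_a)$ of each other.

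## 5. Case Studies

The 2D and 3D simulations of [1] use eight agents with $r=0.6$ and $R=0.9$. Table 1 evaluates (1) for eight agents with this value of $r$.

**Table 1.** Infimum of the feasible ranges.

| Class sizes | Tolerances | $R^*$ |
|---|---|---|
| 1, 7 | 0 | 0.6 |
| 2, 6 | 0 | 4.2 |
| 2, 3, 3 | 0 | 9.6 |
| strict order | 0 | 38.4 |
| strict order | 0.54 | 4.38 |
| strict order | 0.6 | 0.6 |

1. **One egoist can be protected at no cost in range.** Two egoists with absolute right of way over the other six need seven times the range.
2. **Extreme indices do not protect two egoists.** The simulations have two egoists and six altruists. With $R=0.9$, Theorem 3.2 requires $\varepsilon_2\ge3.3$. Under every planner, the worst-case displacement of an egoist by the altruists is therefore at least $3.3$, whatever the indices are.
3. **The threshold is explicit.** For the simulated indices $0.1$ and $0.99$, the transition in Theorem 4.5 occurs at $K=6.54$.

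These are worst-case statements over admissible tasks, and they do not contradict the particular runs reported in [1].

## 6. Conclusion

We determined the range that a continuous tube planner needs in order to respect a social hierarchy. In a strict order, allowing each agent to move its seniors by one tube radius makes every range above that radius feasible. Any smaller fixed allowance forces a range exponential in the team size. For the social interaction function of [1], the transition occurs at $K=r(1+s_{\max}/s_{\min})$.

Several limitations remain. We assumed a common minimum radius, no obstacles and no input constraints, and we did not decide the boundary case $R=R^*$. The lower bounds do not estimate how likely a bad start is. Arrival was proved only for strict orders with increasing prescribed times, from almost every start.
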